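# How Catastrophic Is Gaussian Kernel Ridgeless Regression? Quasi-Polynomial Risk on Every Sphere Except the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the risk of Gaussian kernel ridgeless regression can grow with the sample size $m$, for uniform inputs on a fixed sphere $\mathbb S^{d-1}$. The Gaussian universality ansatz predicts polynomial growth. Without any ansatz, we prove that for every $d\ge3$ the risk is at most $\exp((\log m)^{C_d})$ times that of the null predictor, with high probability and simultaneously for all bandwidths up to $m$. On the circle the prediction fails badly: with a fixed bandwidth, noise is amplified by $\exp(m^{1/2+o(1)})$. The upper bound follows from a theorem on random points. For $d\ge3$, they allow polynomial sampling and interpolation with quasi-polynomial constants, within polylogarithmically many degrees of the critical degree.

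## 1 Introduction

When the input dimension and the bandwidth are fixed, Gaussian kernel interpolation is the standard example of catastrophic overfitting [1]. Medvedev, Vardi and Srebro [2] studied it on the sphere as the bandwidth or the dimension varies. In fixed dimension they found that the risk diverges whenever the bandwidth is much larger than the spacing of the sample. Their results concern the risk predicted by the eigenframework [3, 4], and they ask where that framework stops being reliable.

The catastrophic regime is a severe test of it. The prediction there is only polynomial in $m$. Yet the estimator resembles polynomial interpolation at random points with no oversampling, and the inverse kernel matrix has norm at least $\exp(cm^{1/(d-1)}\log m)$ for a fixed bandwidth. So it is not clear that the true risk and the prediction have comparable growth.

We show that the answer depends on the dimension. For $d\ge3$, the true risk is at most quasi-polynomial, even if the bandwidth is chosen after seeing the data. For $d=2$ it is stretched exponential. We do not prove the predicted polynomial rate itself.

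### Related work

**Risk predictions.** Misiakiewicz and Saeed [5] prove the eigenframework under concentration assumptions. Their error grows polynomially in the inverse of the ridge plus the tail mass of the kernel, which is extremely small here. Barzilai and Shamir [6] bound the fixed-dimensional risk for polynomially decaying spectra. Cheng et al. [7] treat exponential decay under a sub-Gaussian design assumption.

**Stability of Gaussian interpolation.** The classical estimates bound the inverse kernel matrix [8], so they cannot give our result. Platte and Driscoll [9] connect one-dimensional Gaussian interpolation with potential theory and the Runge phenomenon. Karvonen and Oates [10] discuss further pathologies of the kernel.

**Sampling and interpolation on the sphere.** Random least squares in an $N$-dimensional polynomial space is stable with order $N\log N$ samples [11]. Fekete points remain stable with any fixed proportional margin from the critical degree [12]; see [13] for the problem of finding good nodes. We use independent points and a relative margin of $m^{-1/(d-1)}$ up to logarithms, at the price of quasi-polynomial constants.

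## 2 Problem formulation and assumptions

**Ridgeless regression and the Gaussian kernel.** Let $\mu$ be the uniform probability measure on $S=\mathbb S^{d-1}$, and put $D=d-1$ and $L=\log m$. The inputs $x_1,x_2,\dots$ are independent with law $\mu$. The labels are $y_i=f^*(x_i)+\xi_i$, where $f^*\in L^2(\mu)$ and the noise is independent and centered, with variance $\sigma^2$. The risk is $R(f)=\sigma^2+\|f-f^*\|_2^2$.

For $K(x,x')=\exp(-|x-x'|^2/\tau^2)$, the minimum norm interpolant of the first $m$ samples has the form $\hat f_0=\sum_iy_iv_i$. Its noise amplification is
$$\mathcal E=1+\sum_{i=1}^m\|v_i\|_2^2 .$$
We have $\mathbb E_\xi R(\hat f_0)\ge\sigma^2\mathcal E$, with equality when $f^*=0$.

**Eigenstructure.** Let $\mathcal H_j$ be the spherical harmonics of degree $j$, and $W_j=\dim\mathcal H_j$. Let $V_k=\bigoplus_{j\le k}\mathcal H_j$ and $N_k=\dim V_k$. The critical degree $k_m$ is defined by $N_{k_m}<m\le N_{k_m+1}$. With $W=W_{k_m}$, we have $m\asymp k_m^D$ and $W\asymp k_m^{D-1}$.

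The kernel has eigenvalue $\lambda_j$ on $\mathcal H_j$. Bessel function inequalities give [2, Section 5]
$$\frac{2/\tau^2}{2j+d+2/\tau^2}<\frac{\lambda_{j+1}}{\lambda_j}<\frac{2/\tau^2}{j+D/2+2/\tau^2}.\tag{1}$$

**Main question.** For $m<N_{k_m+1}$, the predicted value of $\mathcal E$ is at most $(1-N_{k_m}/m)^{-1}(1-m/N_{k_m+1})^{-1}=O(m^2)$ [2]. We ask how large $\mathcal E$ really is.

**Main tool: a potential.** Let $\mathcal G$ be the Hilbert space with norm $\|f\|_{\mathcal G}^2=\sum_je^{j-k_m}\|f_j\|_2^2$, where $f_j$ is the component of $f$ in $\mathcal H_j$. For a finite nonempty $Y\subset S$, put
$$p_Y(x)=\max\{f(x)^2:\|f\|_{\mathcal G}\le1,\ f|_Y=0\},\qquad \psi_Y=\log\max_{z\in Y}p_{Y\setminus z}.$$
Thus $\psi_Y$ is a leave-one-out log posterior variance. We prove that it is uniformly polylogarithmic.

Throughout, $d$ is fixed and $m$ is sufficiently large. Constants $c,C$ depend only on $d$ unless stated otherwise.

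## 3 Dimension at least three: Gaussian kernel with varying bandwidth

**Theorem 1 (Quasi-polynomial risk).** Let $d\ge3$. There is $C_d$ such that, with probability at least $1-m^{-2}$ over the inputs, for every $0<\tau\le m$ and every label vector,
$$\|\hat f_0\|_\infty\le\exp\big((\log m)^{C_d}\big)\max_i|y_i| .$$
Consequently, after increasing $C_d$, for each $f^*$ we have with probability at least $1-2m^{-2}$
$$\mathbb E_\xi\sup_{0<\tau\le m}R(\hat f_0)\le\exp\big((\log m)^{C_d}\big)R(0).$$

This bound is strong enough to give convergence for targets far outside the RKHS, including compactly supported Gevrey functions.

**Corollary 2 (Convergence for non-analytic targets).** Fix $d\ge3$, $\tau>0$ and $\alpha>0$. Suppose that $\inf_{p\in V_j}\|f^*-p\|_\infty=O(e^{-j^\alpha})$. Suppose also that at sample size $m$ the labels have errors at most $\exp(-(\log m)^{C_d+1})$. Then $\hat f_0\to f^*$ uniformly, almost surely.

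Both statements rest on the following result, which involves no kernel.

**Theorem 3 (Random points at the critical degree).** Let $d\ge3$. There is $C_d'$ such that, for $J=\lceil(\log m)^{C_d'}\rceil$, the following hold with probability at least $1-m^{-3}$.

1. Every $f\in V_{k_m-J}$ satisfies $\|f\|_\infty\le e^J\max_{i\le m}|f(x_i)|$.
2. Every $y\in\mathbb R^m$ is interpolated by some $f\in V_{k_m+J}$ with $\|f\|_\infty\le e^J\max_i|y_i|$.

By counting dimensions, the first statement is impossible above degree $k_m+1$, and the second is impossible at degree $k_m$.

## 4 The circle

**Theorem 4 (Failure of the prediction).** Let $d=2$ and fix $\tau$. There is $C$, and for every $\epsilon>0$ there is $c_\epsilon>0$, such that for large $m$, with probability at least $1-\epsilon$,
$$c_\epsilon\sqrt m\le\log\mathcal E\le C\sqrt{m\log m}.$$

The dimension enters through a comparison of volume with surface. In a ball whose radius is $r$ sample spacings, the number of points fluctuates by $r^{D/2}$. A unit change of the potential accommodates about $r^{D-1}$ extra points. The second quantity keeps up with the first exactly when $D\ge2$, as in optimal matching [14].

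## 5 Proofs outline

Complete proofs are in the appendix.

**Proof sketch of Theorem 3.** Suppose that $\|\psi\|_\infty$ has order $M$, larger than a high power of $L$. We reach a contradiction in three steps.

1. The extreme values of $\psi$ survive averaging at a scale slightly above $M/k_m$. Otherwise, random rotations of a narrow extremum would produce a rough weight of small energy, and no such weight exists.
2. The averages barely change between this scale and scale $1/\mathrm{polylog}\,m$. We copy one patch of the sample along a lattice. A determinant identity for great subspheres then relates the averages of $\psi$ linearly to fluctuations of point counts.
3. At the largest scale, the averages are nearly constant by symmetry and concentration.

Several ingredients adapt known ideas. These are Landau's comparison of counts with dimensions [15], weighted Gram determinants [16], Chebyshev constants [17], localization of Christoffel functions [18], the Poisson inequality behind the Logvinenko–Sereda theorem [19], and generalization through stability [20].

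**Proof sketch of Theorems 1 and 4.** Interpolation at degree $k_m+J$ bounds the RKHS norm of $\hat f_0$, and hence its high frequencies. Sampling at degree $k_m-J$ bounds the rest. On the circle, a stable interpolant would force $\sum_ix_i$ to be smaller than the central limit theorem allows.

## 6 Summary

For uniform inputs and $d\ge3$, Gaussian kernel interpolation amplifies noise at most quasi-polynomially. On the circle the amplification is stretched exponential, although the prediction is polynomial in both cases. It remains open whether the true growth is polynomial for $d\ge3$, and whether Theorem 3 holds with no margin in the degree.

## A Weighted polynomials on the sphere

Integrals without a stated measure are with respect to $\mu$. We write $Q(x,r)$ for the geodesic cap, $\langle\nu,g\rangle=\int g\,d\nu$, and $\delta_Y$ for counting measure on $Y$. Degrees are rounded to integers.

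For a measure $\nu$, let $F_k(\nu)$ be the log determinant of the $L^2(\nu)$ Gram matrix of a $\mu$-orthonormal basis of $V_k$. Put
$$\Lambda_k^\nu(x)=\max\{f(x)^2:f\in V_k,\ \|f\|_\nu\le1\},\qquad B_k^\nu=\Lambda_k^\nu\,\nu .$$
The measure $B_k^\nu$ increases with $k$, has mass $N_k$, and has atoms of mass at most $1$. Also $B_k^\mu=N_k\mu$.

Let $\Pi$ be the projection of $L^2(\nu)$ onto $V_k$. At $g=0$, the map $g\mapsto F_k(e^g\nu)$ has gradient $B_k^\nu$ and Hessian
$$(g,g')\mapsto\operatorname{tr}\big(\Pi g'(1-\Pi)g\Pi\big).\tag{2}$$
It is therefore convex, so for $g$ bounded above,
$$F_k(e^g\nu)\ge F_k(\nu)+\langle B_k^\nu,g\rangle.\tag{3}$$
In particular the *energy* $E_k(\phi)=F_k(e^{-\phi}\mu)+N_k\int\phi$ is nonnegative. The Hessian (2) is nonpositive when $g,g'\ge0$ and $gg'=0$. Integrating it gives
$$E_k(\max(\phi,\phi'))+E_k(\min(\phi,\phi'))\le E_k(\phi)+E_k(\phi').\tag{4}$$

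For $M\ge2L$, call $\nu$ *$M$-bounded* if $\nu\ge e^{-M}\mu$ and $\nu(S)\le e^{2M}$. The squared norms of two such measures differ by a factor of at most $e^{4M}$ on $V_{3k_m}$.

**Lemma 5 (Changing the measure).** Let $\nu,\nu'$ be $M$-bounded and $k\le2k_m$.

(a) If they agree on $Q(x,r)$ and $J=CM/r\le k_m$, then $\Lambda_{k+J}^{\nu'}(x)\ge(1-m^{-2})\Lambda_k^\nu(x)$. In particular, if $\nu'=\mu$ and $J\le k$, then $|\Lambda_k^\nu(x)-N_k|\le CMW/r$.

(b) We have $|\langle B_k^\nu-B_k^\mu,g\rangle|\le CMW\|g\|_{C^2}$.

*Proof.* (a) A rescaled Chebyshev polynomial in $\langle x,\cdot\rangle$ gives $q\in V_J$ with $|q|\le q(x)=1$, and $|q|\le2e^{-cJr}$ outside $Q(x,r)$. Multiply the extremal polynomial by $q$.

(b) First let $g\in V_s$ with $s\ge1$ and $|g|\le1$. Put $\nu_u=\mu+e^u\nu$. The derivative of $\langle B_k^{\nu_u},g\rangle$ is (2) with $g'=e^ud\nu/d\nu_u\in[0,1]$. The operator $(1-\Pi)g\Pi$ vanishes on $V_{k-s}$, so it has rank at most $CsW$. This bounds the derivative by $CsW$. At $u=-8M$ and $u=8M$, the measure $B_k^{\nu_u}$ is within $1$ in total variation of $B_k^\mu$ and $B_k^\nu$ respectively. This gives the bound $CMsW$.

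In general, Jackson's theorem gives $g=\sum_ig_i$ with $g_i\in V_{2^i}$ and $\|g_i\|_\infty\le C4^{-i}\|g\|_{C^2}$. Sum the bounds. ∎

From here to the end of Appendix B we assume $D\ge2$. Put $s_j(\nu)=(F_j(\nu)-F_{j-1}(\nu))/W_j$, with $F_{-1}=0$.

**Lemma 6 (Almost monotonicity).** For $j\le k$, we have $s_k\le s_j+C\log(k+2)$.

*Proof.* Define the quadratic form $G_j(h)=\min_{p\in V_{j-1}}\|h+p\|_\nu^2$ on $\mathcal H_j$. Then $\log\det G_j=W_js_j$.

Let $\mathsf M:\mathcal H_{k-j}\otimes\mathcal H_j\to\mathcal H_k$ take the top component of a product. An orthonormal basis of $\mathcal H_{k-j}$ has squares summing to $W_{k-j}$. Hence Cauchy–Schwarz gives $\mathsf M^*G_k\mathsf M\preceq W_{k-j}(I\otimes G_j)$. Equivalently,
$$\mathsf M(I\otimes G_j^{-1})\mathsf M^*\preceq W_{k-j}G_k^{-1}.$$
By Schur's lemma, $\mathsf M\mathsf M^*=\kappa I$. Testing on $z^{k-j}\otimes z^j$, where $z=x^{(1)}+ix^{(2)}$, shows $\kappa\ge\|z^k\|_2^2\ge c(k+1)^{-D}$.

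For the isometry $U=\mathsf M^*/\sqrt\kappa$ and any $X\succ0$, Jensen's inequality gives $\log\det(U^*XU)\ge\operatorname{tr}(UU^*\log X)$. By Schur's lemma again, the partial trace of $UU^*$ over the first factor is $(W_k/W_j)I$. Taking $X=I\otimes G_j^{-1}$ yields $\log\kappa-s_j\le\log W_{k-j}-s_k$. ∎

We use two symmetric Markov operators, for $0<\ell\le1$.

- The operator $P_\ell$ moves along a uniformly random great circle, by an angle drawn from the Poisson kernel of parameter $e^{-\ell}$.
- The operator $\mathcal A_\ell$ has density proportional to $\varrho_\ell(\operatorname{dist}(x,x'))$. Here $\varrho_\ell(r)=c\ell(\ell^2+r^2)^{-(D+1)/2}$ is the Poisson kernel of $\mathbb R^D$.

At distance $r$, the density of $P_\ell$ is comparable to $\ell(\ell^2+r^2)^{-1}\sin^{1-D}r$. Consequently, for every set $Z$,
$$\mathcal A_\ell1_Z\le CP_\ell1_Z,\qquad P_\ell1_Z(x)\ge\tfrac12\ \Longrightarrow\ \mu(Z)\ge c\ell^D.\tag{5}$$
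For $f\in V_j$ we also have
$$\log f^2\le2j\ell+P_\ell\log f^2.\tag{6}$$
Indeed, on a great circle $|f|$ is a constant times $2j$ factors $|1-ae^{it}|$ with $|a|\le1$. The Poisson average at $t=0$ of the logarithm of one factor is $\log|1-e^{-\ell}a|\ge\log|1-a|-\ell/2$.

**Lemma 7 (Energy controls roughness).** If $k$ is large, $j\le k$ and $|\phi|\le k$, then
$$\|\phi-P_\ell\phi\|_1\le4j\ell+2\big(E_k(\phi)+CN_k\log k\big)/N_j .$$

*Proof.* For $f\in V_j$, (6) and Jensen's inequality give $f^2e^{-P_\ell\phi-2j\ell}\le P_\ell(f^2e^{-\phi})$. So replacing $\phi$ by $\min(\phi,P_\ell\phi+2j\ell)$ at most doubles the Gram matrix on $V_j$. By (3),
$$E_j(\phi)/N_j\ge\textstyle\int(\phi-P_\ell\phi)_+-2j\ell-1=\tfrac12\|\phi-P_\ell\phi\|_1-2j\ell-1 .$$

Write $E_k(\phi)=\sum_{i\le k}W_ie_i$, where $e_i=s_i(e^{-\phi}\mu)+\int\phi\le2k$. It remains to show that $e_i\ge-C\log k$ for $i\le k$. If this failed with a large $C$, Lemma 6 would give $e_i\le-1$ for all $k<i\le k^2$. Then $E_{k^2}\le(2k+1)N_k-N_{k^2}<0$, which is impossible. ∎

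The next lemma says that a weight of small energy moves $B_k$ linearly, however rough the weight is. For orthonormal vectors $o,o'$, write $\langle x,o\rangle+i\langle x,o'\rangle=\rho e^{i\varphi}$. Let $|\partial|$ be the multiplier $e^{ij\varphi}\mapsto|j|e^{ij\varphi}$.

**Lemma 8 (Linear response).** Let $k_m/2\le k<2k_m$, $M\le k_m/L$ and $L/M\le\varepsilon\le c$. Let $\nu\ge e^{-\phi}\mu$ be $M$-bounded, with $|\phi|\le M$. Suppose that $\nu=\mu$ and $\phi=0$ outside $Q(o,1/10)$, and that
$$F_k(\nu)/N_k+\textstyle\int\phi\le\varepsilon M .$$
There is $\kappa_k\asymp W$ such that, for every $o'$ and every smooth $\pi$-periodic $G$,
$$\Big|\langle B_k^\nu-B_k^\mu,G(\varphi)\rangle+\kappa_k\int\phi\,\rho^{-1}(|\partial|G)(\varphi)\Big|\le C\varepsilon^{c}MW\,\||\partial|G\|_\infty .$$

*Proof.* For a unit vector $e$, put $t=\langle\cdot,e\rangle$, and let $\mu_e$ be uniform on $S_e=\{t=0\}$. Define
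$$\Xi(e)=\frac{\langle B_k^\nu-B_k^\mu,\log t^2\rangle}{W_{k+1}}-\int\phi\,d\mu_e+\int\phi,\qquad\Theta(e)=\int\Lambda_{k+1}^\nu e^{-\phi}d\mu_e .$$
Over uniform $e$, the mean of $\Xi$ is zero and the mean of $\Theta$ is at most $N_{k+1}$.

*Step 1: a one-sided bound.* Restriction to $S_e$ identifies $V_{k+1}/tV_k$ with the polynomials of degree at most $k+1$ on $S_e$. This space has dimension $W_{k+1}$. Let $\Gamma(\nu)$ be the Gram matrix of the quotient norm in a $\mu_e$-orthonormal basis. The Schur complement formula, applied to $\nu$ and to $\mu$, gives
$$F_{k+1}(\nu)=F_k(t^2\nu)-F_k(t^2\mu)+\log\det\Gamma(\nu)-\log\det\Gamma(\mu).$$
We bound the four terms.

- By (3), $F_k(t^2\nu)\ge F_k(\nu)+\langle B_k^\nu,\log t^2\rangle$.
- We have $\int f^2e^{-\phi}d\mu_e\le\Theta\|f\|_\nu^2$ on $V_{k+1}$. So (3) on $S_e$ gives $\log\det\Gamma(\nu)\ge-W_{k+1}(\int\phi\,d\mu_e+\log\Theta)$.
- Extend each harmonic on $S_e$ as a homogeneous polynomial independent of $t$. This preserves orthogonality and does not increase norms, so $\Gamma(\mu)\preceq I$.
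- Finally, $F_k(t^2\mu)\le N_k\int\log t^2+CWL$.

To prove the last bound, put $q=t^2+k^{-2}$, and let $\Pi$ project $L^2(\mu)$ onto $V_k$. Then
$$F_k(q\mu)-N_k\int\log q=\int_0^\infty\operatorname{tr}_{V_k}\big[\Pi(q+u)^{-1}\Pi-(\Pi(q+u)\Pi)^{-1}\big]du .$$
The operator in brackets vanishes on $(q+u)V_{k-2}$, so its rank is at most $CW$. Its norm is at most $(k^{-2}+u)^{-1}-(2+u)^{-1}$. Thus the integral is at most $CWL$. Also $\int\log(q/t^2)\le C/k$, which proves the bound.

By Lemma 6, $s_{k+1}(\nu)\le F_k(\nu)/N_k+CL$. Combining these estimates gives
$$\Xi(e)\le C\varepsilon M+\log\Theta(e).\tag{7}$$
Since $\Xi$ has mean zero, the mean of $|\Xi|$ is at most $C\varepsilon M$.

*Step 2: restriction to one circle.* Let $\mathcal C$ be the unit circle in the span of $o,o'$. The average of $\mu_e$ over $e\in\mathcal C$ is $c_D\rho^{-1}\mu$. The average of $\Xi$ over $\mathcal C$ is therefore
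$$\bar\Xi(\mathcal C)=W_{k+1}^{-1}\langle B_k^\nu-B_k^\mu,\log\rho^2\rangle-c_D\textstyle\int\phi/\rho+\int\phi .$$

Rotating $\mathcal C$ by a small angle $\vartheta$ changes this by at most $C\vartheta M$. To see this, note that on $Q(o,1/2)$ both $\log\rho$ and $1/\rho$ change by $O(\vartheta)$ in $C^2$, so Lemma 5(b) applies there. Outside $Q(o,1/5)$, the function $\log\rho$ changes by $O(\vartheta)$ in $L^1$, and $|B_k^\nu-B_k^\mu|\le CMW\mu$ by Lemma 5(a). A smooth partition of unity combines the two bounds.

The rotations within $\vartheta$ of the identity have Haar measure at least $c\vartheta^{d^2}$. By Step 1, one of them takes $\mathcal C$ to a circle with $\bar\Xi\ge-C\vartheta^{-d^2}\varepsilon M$. Choosing $\vartheta=\varepsilon^{1/(d^2+1)}$ gives $\bar\Xi(\mathcal C)\ge-C\varepsilon^cM$.

The average of $\Theta$ over $\mathcal C$ is at most $c_D\langle B_{k+1}^\nu,\rho^{-1}\rangle\le Cm$, by Lemma 5(a). So (7) shows that the average of $|\Xi|$ over $\mathcal C$ is at most $C\varepsilon^cM$.

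*Step 3.* Parametrize $\mathcal C$ by $\varphi'$ so that $t=\rho\sin(\varphi-\varphi')$. Average $\Xi$ against $(|\partial|G)(\varphi')$, and use $\log\sin^2u=-\log4-2\sum_{j\ge1}\cos(2ju)/j$. The result is
$$-2W_{k+1}^{-1}\langle B_k^\nu-B_k^\mu,G\rangle-c_D\textstyle\int\phi\,\rho^{-1}|\partial|G .$$
The lemma follows with $\kappa_k=c_DW_{k+1}/2$. ∎

## B Proof of Theorem 3

Choose $H$, $1/\delta$ and $M_*$ to be powers of $L$, in that order. Each exponent is sufficiently large in terms of $d$ and the earlier exponents. Put
$$A=CL,\qquad b=\lceil CL/\delta\rceil,\qquad A'=A(b+2),\qquad\Delta=\sqrt m\,H^{3D},$$
with $C$ large. Write $Y_n=\{x_1,\dots,x_n\}$ and $\psi_n=\psi_{Y_n}$, for $|n-m|\le\Delta$. Since $D\ge2$, we have $\sqrt m\le CW$.

Fix an $m^{-1}$-net $\mathcal N\subset S$ of polynomial size. With probability $1-O(m^{-4})$, the set $Y_{2m}$ is $m^{-3}$-separated. We use polynomially many other events, and each has failure probability $m^{-C}$ with $C$ as large as we wish. We work on the intersection of all these events.

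### B.1 Properties of the potential

Let $Y$ be $m^{-3}$-separated, with at most $2m$ points.

Multiplication by a linear function changes degrees by one, so it is bounded on $\mathcal G$ independently of $m$. Multiplying by $\langle\cdot-z,x-z\rangle/|x-z|$ gives
$$c|x-z|^2p_Y(x)\le p_{Y\cup z}(x)\le p_Y(x).\tag{8}$$
All points of $Y$ except the one nearest to $x$ are at distance at least $m^{-3}/2$ from $x$. Hence, for nonempty $Y'\subset Y$,
$$\psi_Y\le\psi_{Y'}\le\psi_Y+A(|Y\setminus Y'|+1).\tag{9}$$
In particular $-m^2\le\psi_Y\le k_m+C$.

Write $\psi=\psi_Y$. For $z\in Y$ we have $e^{\psi(z)}=p_{Y\setminus z}(z)$. Normalizing the extremal function gives $u_z\in\mathcal G$ with
$$u_z|_Y=1_{\{z\}},\qquad\|u_z\|_{\mathcal G}^2=e^{-\psi(z)},\qquad u_z(x)^2\le e^{\psi(x)-\psi(z)}.\tag{10}$$
The function $f-\sum_zf(z)u_z$ is the orthogonal projection of $f$ onto the functions vanishing on $Y$. Therefore
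$$f(x)^2\le e^{A+\psi(x)}\Big(\|f\|_{\mathcal G}^2+\sum_{z\in Y}f(z)^2e^{-\psi(z)}\Big).\tag{11}$$
For $0\le k\le2k_m$, the definition of $\mathcal G$ gives
$$\|f-f_{\le k}\|_\infty^2\le e^{A+k_m-k}\|f\|_{\mathcal G}^2,\qquad\|f_{\le k}\|_{\mathcal G}^2\le e^{k-k_m}\|f\|_2^2 .\tag{12}$$

If $N_k>n$, some nonzero element of $V_k$ vanishes on $Y_n$, so $\max\psi_n\ge k_m-k$. If $\min\psi_n\ge k_m-k+3A$, the truncations $(u_z)_{\le k}$ are linearly independent, so $N_k\ge n$. These facts imply
$$\min\psi_n\le H^{4D},\qquad\max\psi_n\ge-H^{4D}.\tag{13}$$

The relative Vapnik–Chervonenkis inequality gives, for all sets $Z$ defined by two polynomial inequalities of degree at most two,
$$\big||Y_n\cap Z|-n\mu(Z)\big|\le C\sqrt{m\mu(Z)L}+CL.\tag{14}$$
We also need counts in level sets of $\psi_n$, which depend on the sample.

**Lemma 9 (Level sets).** Let $Q$ be $S$, or a cap with center in $\mathcal N$ and radius $L^22^{-i}\ge1/m$. For all real $t$,
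$$|\{z\in Y_n\cap Q:\psi_n(z)\le t\}|\le(1+\delta)m\,\mu(Q\cap\{\psi_n\le t+A'\})+b,$$
$$|\{z\in Y_n:\psi_n(z)\ge t-A'\}|\ge(1-\delta)m\,\mu\{\psi_n\ge t\}-2b .$$

*Proof.* It suffices to treat integers $|t|\le2m^2$, with $a=A(b+1)$ in place of $A'$. Let $\Omega$ be the event that $Y_n$ is separated, and let $(X)_b$ denote the falling factorial.

Let $X$ be the first count, and $v=\mu(Q\cap\{\psi_n\le t+a\})$. For a $b$-tuple $I$ of sample points, put $Z_I=Q\cap\{\psi_{Y_n\setminus I}\le t+a\}$. This set is independent of the points in $I$. On $\Omega$, (9) shows that $\mu(Z_I)\le v$, and that $I\subset Z_I$ whenever all points of $I$ are counted. Thus $\mathbb E[1_\Omega(X)_b/v^b]\le n^b$, where $0/0=0$. Markov's inequality gives $X-b\le m^{C/b}nv\le(1+\delta)mv$.

Now let $X$ be the second count, and $v=\mu\{\psi_n\ge t\}$. Call $z\in Y_{n+b}$ marked if $\psi_{n+b}(z)\ge t-a$. The number $X^+$ of marked points is at most $X+b$. By exchangeability,
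$$\mathbb E\big[1\{\text{the last $b$ points are marked}\}/(X^+)_b\big]\le n^{-b}.$$
By (9), the last $b$ points are marked if they fall in $\{\psi_n\ge t\}$ and preserve separation. Given $Y_n$, on $\Omega$, this has probability at least $(v-1/m)_+^b$. Hence $\mathbb E[1_\Omega((nv-2)_+/(X+b))^b]\le1$. Apply Markov's inequality again. ∎

Say that $n$ has *size* $M$ if $M\ge M_*$ is a power of two and $M/2<\|\psi_n\|_\infty\le M$. In that case, choose powers of two
$$\ell_1\asymp HM/k_m,\qquad\ell_2\asymp1/H .$$

### B.2 Extreme values survive averaging

**Proposition 10.** If $n$ has size $M$, then $M\le C\delta k_m$ and $\operatorname{osc}\mathcal A_{\ell_1}\psi_n\ge M/4$.

*Proof.* Write $\psi=\psi_n$. We treat two cases together: the *lower* case $g=\psi-\min\psi$, and the *upper* case $g=\max\psi-\psi$. Put
$$v(t)=\mu\{g\le t\},\qquad h_0=L^4/\delta^2,\qquad b'=\lceil L^{5/2}/\delta^2\rceil .$$

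*Step 1: $mv(h_0)\ge b'/4$.* In the lower case, remove the $b'$ sample points with smallest $\psi$, leaving $Y'$. Apply (11) to $Y'$ and $f=1$, and then use (9). This gives $\min_S\psi\ge\min_{Y'}\psi-A(b'+3)$. So at least $b'$ sample points have $g\le A(b'+3)$, and Lemma 9 gives the claim.

In the upper case, let $x$ maximize $\psi$. Choose a unit vector $f\in\mathcal G$ with $f^2\le e^\psi$ and equality at $x$. Truncate it at degree $2k_m$. By (12) and (13), the squared error is at most $e^{\max\psi-h_0}$. Applying (6) with $\ell=h_0/(16k_m)$ gives
$$h_0\,P_\ell1_{\{g>h_0\}}(x)\le h_0/4+\log16 .$$
By (5), $mv(h_0)\ge ch_0^D\ge b'$.

*Step 2: choosing a level.* Let $h\ge h_0$ and $h'=h/(2\lceil L\rceil)$. Since $1/m\le v\le1$ on $[h,2h]$, there is $t\in[h+h',2h-h']$ with $v(t+h')\le e\,v(t-h')$. Put $w=(t-g)_+$. Then $\int w\ge h'v(t-h')$, so
$$bh+mA'v(t+h')\le C\delta m\textstyle\int w.\tag{15}$$

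Let $t_0$ be the value of $\psi$ corresponding to $g=t$, and let $0\le k\le2k_m$. In the lower case, set $\phi=-w$ and require $k\le k_m-t_0-3A$. In the upper case, set $\phi=w$ and require $k\ge k_m-t_0$. We claim that
$$0\le E_k(\phi)\le C\delta m\textstyle\int w+(N_k-m)\int\phi.\tag{16}$$
Order the sample $z_1,z_2,\dots$ by increasing $g$.

In the lower case, let $f\in V_k$ have $\|f\|_2=1$ and vanish at $z_1,\dots,z_{i-1}$. Set $\psi(z_i)=\infty$ for $i>n$. By (11) and (12), $f^2\le\exp(2A+\psi-\min(\psi(z_i),t_0+3A))$. Hence
$$\textstyle\int f^2e^w\le1+e^{-A}\exp\big((t+3A-g(z_i))_+\big).$$
The min–max principle gives $F_k(e^{-\phi}\mu)\le1+\sum_i(t+3A-g(z_i))_+$.

In the upper case, suppose $\psi(z_i)\ge t_0+3A$, and let $f=\sum_{j\le i}a_j(u_{z_j})_{\le k}$. By (10) and (12), $\sum_{j\le i}f(z_j)^2\ge|a|^2/4$, so $\|f\|_2^2\ge c|a|^2/m^2$. The same estimates give
$$\textstyle\int f^2e^{-w}\le Cm\,e^{A+t_0-\psi(z_i)}|a|^2\le e^{3A+t_0-\psi(z_i)}\|f\|_2^2 .$$
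All eigenvalues of the Gram matrix are at most $1$. The min–max principle gives $F_k(e^{-\phi}\mu)\le-\sum_i(t-3A-g(z_i))_+$.

In each case, integrate Lemma 9 over the level and use (15). This yields $F_k(e^{-\phi}\mu)\le-m\int\phi+C\delta m\int w$, which is (16).

*Step 3: the bound on $M$.* Take $h=h_0$. In the lower case, (16) gives $N_k\le(1+C\delta)m$ for every allowed $k$, so $t_0\ge-C\delta k_m$. In the upper case it gives $N_k\ge(1-C\delta)m$, so $t_0\le C\delta k_m$. Thus $M\le C\delta k_m$. In particular $\ell_1<\ell_2$.

*Step 4: the extremes are wide.* Take $h=\eta M$, where $\eta$ is a small constant. Use $k=k_m-3M$ in the lower case and $k=k_m+3M$ in the upper case. Then (16) and Step 3 give $E_k(\phi)\le C\delta m\int w$.

Let $Z=\{w>0\}$ and $P=P_{\ell_1}$. Suppose that $P1_Z\le1-\eta$ everywhere. Schur's test then gives $\langle w,(1-P)w\rangle\ge\eta\int w^2$.

Let $w_1,\dots,w_q$ be independent uniformly rotated copies of $w$, where $q=\lceil\eta/(4\mu(Z))\rceil$. Put $w_*=\max_iw_i$. We have $w_*\le\sum_iw_i$ and $w_*^2\ge\sum_iw_i^2-\sum_{i\ne j}w_iw_j$. Therefore
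$$\mathbb E\langle w_*,(1-P)w_*\rangle\ge q\eta\int w^2-2q(q-1)\Big(\int w\Big)^2\ge\frac{q\eta}2\int w^2\ge\frac{c_\eta M^2}{L^2}.$$
The last inequality uses $\int w^2\ge h'^2\mu(Z)/e$.

On the other hand, (4) gives $E_k(\pm w_*)\le qE_k(\phi)\le C\delta mM$, with the sign of $\phi$. Lemma 7 with $j=k_m/(HL^3)$ gives $\|w_*-Pw_*\|_1\le CM/L^3$. Since $w_*\le M$, this contradicts the previous display.

So $P1_Z(x)>1-\eta$ at some $x$. By (5), $\mathcal A_{\ell_1}g(x)\le C\eta M$. The two cases together give $\operatorname{osc}\mathcal A_{\ell_1}\psi\ge\operatorname{osc}\psi-C\eta M$. By (13), this is at least $M/4$ for small $\eta$. ∎

### B.3 Intermediate scales

**Proposition 11.** If $n$ has size $M$, then $\|\mathcal A_{\ell_1}\psi_n-\mathcal A_{\ell_2}\psi_n\|_\infty\le CM/L$.

*Proof.* Write $\psi=\psi_n$. There are $O(L)$ dyadic scales $\ell\in[\ell_1,\ell_2]$, and $\mathcal A_\ell\psi$ is $CM/\ell$-Lipschitz. So it suffices to show, for each such $\ell$ and each $x_*\in\mathcal N$, that
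$$|\mathcal A_\ell\psi(x_*)-\mathcal A_{2\ell}\psi(x_*)|\le CM/L^2.\tag{17}$$

*Step 1: periodic copies.* Put $\nu_0=e^{-\psi}(\mu+e^{3A}\delta_{Y_n})$. Testing with the truncated functions $u_z$ shows that $B_{k_m+2M}^{\nu_0}$ gives mass at least $1-m^{-2}$ to each sample point. By (11) and (12), $B_{k_m-2M}^{\nu_0}$ gives mass at most $m^{-2}$ to $S\setminus Y_n$.

Fix a pole $o$, and identify $\zeta\in o^\perp\cong\mathbb R^D$ with $(o+\zeta)/|o+\zeta|\in S$. Put
$$r=L^2\ell,\qquad\theta=L^{-2D},\qquad U=\{|\zeta|\le2\theta\}.$$
On $U$, these coordinates distort distances by a factor $1+O(\theta^2)$. Let $\zeta_1,\dots,\zeta_T$ be the points of $4r\mathbb Z^D$ of norm at most $\theta$. Then $T\asymp\theta^{D+1}\ell^{-D}$, and the caps $Q_i=Q(\zeta_i,r)$ are disjoint.

Define $(\nu,\phi,\beta)$ as follows. On each $Q_i$ it is a rotated copy of the restriction of $(\nu_0,\psi,\delta_{Y_n})$ to $Q(x_*,r)$. Elsewhere it is $(\mu,0,m\mu)$. Both $\nu_0$ and $\nu$ are $M$-bounded.

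Let $r/\sqrt H\le r'\le r$ and $J(r')=CM/r'$. Apply Lemma 5(a) at the points whose distance from all cap boundaries is at least $r'$. On that set,
$$B_{k_m-J(r')}^\nu\le\beta\le B_{k_m+J(r')}^\nu,\tag{18}$$
up to measures of total mass $O(1)$.

*Step 2: the energy is small.* Take $r'=r/\sqrt H$. By (14), $\beta(S)=(1+O(\delta))m$, and the excluded boundary layers have $\beta$-mass $O(m/\sqrt H)$. Also $J(r')W\le Cm/\sqrt H$. Comparing total masses in (18) gives
$$\|B_k^\nu-\beta\|_{\rm TV}\le Cm/\sqrt H\qquad\text{for }|k-k_m|\le J(r').$$

Integrate the first bound of Lemma 9 for $Q(x_*,r)$ over the level, and use (14). This gives $\langle\beta,\phi\rangle\ge m\int\phi-C\delta mM$. The measure $e^\phi\nu$ has mass at most $m^C$, so $F_k(e^\phi\nu)\le CN_kL$. By (3), $F_k(\nu)\le F_k(e^\phi\nu)-\langle B_k^\nu,\phi\rangle$. Thus Lemma 8 applies at these degrees with $\varepsilon=C/\sqrt H$.

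*Step 3: plane waves.* Let $\omega\ne0$ be a frequency of the lattice $4r\mathbb Z^D$, so that $|\omega|\ge c/r$. With $o'=\omega/|\omega|$ we have $\omega\cdot\zeta=|\omega|\tan\varphi$.

Apply Lemma 8 to the $\pi$-periodic extension of $G=\chi(\varphi)e^{i|\omega|\tan\varphi}$. Here $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Integration by parts bounds the Fourier coefficient of $G$ at $-j\le0$ by $C(|\omega|+j)^{-3}$. Hence $|\partial|G=-iG'+O(1)$. In particular $\||\partial|G\|_\infty\le C|\omega|$, and on $U$,
$$\rho^{-1}|\partial|G=|\omega|\big(e^{i\omega\cdot\zeta}+O(\theta^2)\big).$$

Outside $U$, Lemma 5(a) gives $|B_k^\nu-B_k^\mu|\le(CMW/\theta)\mu$. We choose $H$ so that $\varepsilon^c$ and $r/\theta$ are at most $\theta^{D+2}$. Since $\int|\phi|\le CM\theta^D$, we obtain
$$\Big|\langle B_k^\nu-B_k^\mu,1_Ue^{i\omega\cdot\zeta}\rangle+\kappa_k|\omega|\int_U\phi\,e^{i\omega\cdot\zeta}\Big|\le CMW\theta^{D+2}(|\omega|+\ell^{-1}).\tag{19}$$
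This also holds for $\omega=0$, because $B_k^\nu$ and $B_k^\mu$ have equal mass.

*Step 4: a nonnegative test function.* On $\mathbb R^D$, put
$$g_0(\zeta)=\chi(4|\zeta|/r)\int_\ell^{2\ell}\varrho_u(|\zeta|)\,du,$$
taking $\chi$ nonincreasing on $[0,\infty)$. Let $g$ be the periodization of $g_0$ over $4r\mathbb Z^D$, and let $|\nabla|$ be the multiplier $|\omega|$.

We have $|\hat g_0(\omega)|\le C\ell(1+\ell|\omega|)^{-D-2}$. So the Fourier coefficients of $g$ satisfy $\sum_\omega(|\omega|+\ell^{-1})|\hat g_\omega|\le C\ell^{-D}$. Summing (19) gives
$$\big|\langle B_k^\nu-B_k^\mu,1_Ug\rangle+\kappa_kI\big|\le CMWT/L^2,\qquad I=\int_U\phi\,|\nabla|g.\tag{20}$$

The level sets of $g_0$ are balls in the coordinates $\zeta$, so (14) applies to their rotated images. We also have $\|g_0\|_\infty\le C\ell^{1-D}$ and $\|g_0\|_{L^1(\mathbb R^D)}\le\ell$. Therefore
$$|\langle\beta-m\mu,1_Ug\rangle|\le CT\big(\ell^{1-D}\sqrt{mr^DL}+\Delta\ell\big)\le CMWT/L^2 .$$
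Here we used $\ell^{1-D/2}\sqrt m\asymp W(k_m\ell)^{1-D/2}\le W$, which requires $D\ge2$.

The support of $g$ stays at distance at least $r/2$ from all cap boundaries. Let $k=k_m+J(r/2)$. Then $|N_k-m|\int_Ug\le C(MW/r)T\ell=CMWT/L^2$. By (18), the first term in (20) is at least $-CMWT/L^2$. For $k=k_m-J(r/2)$, it is at most $CMWT/L^2$ in the same way. Hence
$$|I|\le CMT/L^2.$$

It remains to evaluate $I$. The Fourier transform of $\varrho_u$ is $e^{-u|\omega|}$, so $|\nabla|\int_\ell^{2\ell}\varrho_u\,du=\varrho_\ell-\varrho_{2\ell}$. Apply the inequality $\||\nabla|h\|_1^2\le C\|h\|_1\|\nabla^2h\|_1$ to the part removed by the cutoff. This shows that $|\nabla|g_0$ is within $C\ell/r=C/L^2$ in $L^1$ of $(\varrho_\ell-\varrho_{2\ell})1_{\{|\zeta|\le r/2\}}$.

The set $U$ meets $O(T)$ lattice cells. Summing over the copies gives
$$I=T\,|S|^{-1}\big(\mathcal A_\ell\psi(x_*)-\mathcal A_{2\ell}\psi(x_*)+O(M/L^2)\big),$$
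where $|S|$ is the surface area. This proves (17). ∎

### B.4 The largest scale

Let $r_0=1/(HL^2)$, and let $v_0$ be the measure of a cap of radius $r_0$. Put $q=\lceil L^2\sqrt m\rceil$ and $n'=\lceil2q/v_0\rceil$.

**Proposition 12.** Suppose that $n$ and $n+n'$ both have size $M$, and that $\int(\psi_n-\psi_{n+n'})\le v_0M/L$. Then $\operatorname{osc}\mathcal A_{\ell_2}\psi_n\le CM/L$.

*Proof.* First fix $n$, a power of two $M\le m$, and a cap $Q=Q(x,r_0)$ with $x\in\mathcal N$. Let $z_1,\dots,z_q$ be the first $q$ inputs after time $n$ that fall in $Q$. They are independent and uniform in $Q$, and independent of $Y_n$. By Chernoff's bound, they arrive by time $n+n'$.

Let $\Sigma$ be the matrix, at these points, of the reproducing kernel of $\{f\in\mathcal G:f|_{Y_n}=0\}$. Let $\operatorname{lg}$ be the logarithm clipped to $[-2M,2M]$, and put $\Phi_x=q^{-1}\operatorname{tr}\operatorname{lg}\Sigma$.

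Replacing one of the $n+q$ points changes $\Sigma$ by a matrix of rank at most two. By interlacing, $\Phi_x$ changes by at most $8M/q$. McDiarmid's inequality gives $|\Phi_x-\mathbb E\Phi_x|\le M/L$. By symmetry, $\mathbb E\Phi_x$ does not depend on $x$.

Put $p_i=p_{Y_n\cup\{z_1,\dots,z_{i-1}\}}$. Azuma's inequality gives
$$\Big|\frac1q\sum_i\Big(\operatorname{lg}p_i(z_i)-\frac1{v_0}\int_Q\operatorname{lg}p_i\Big)\Big|\le M/L .$$

Now impose the hypotheses. The diagonal entries of $\Sigma$ and of $\Sigma^{-1}$ are at most $e^M$, and $e^{-M}\le p_i(z_i)\le e^M$. So clipping has no effect on these quantities, and
$$\Phi_x=q^{-1}\log\det\Sigma=q^{-1}\textstyle\sum_i\operatorname{lg}p_i(z_i).$$
By (8), $\psi_{n+n'}-A\le\log p_i\le\psi_n$ outside the $m^{-3}$-neighborhood of the sample. That neighborhood has negligible measure. Thus $\Phi_x$ is within $CM/L$ of the average of $\psi_n$ over $Q$.

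It follows that the averages of $\psi_n$ over all caps of radius $r_0$ agree within $CM/L$. Replacing $\psi_n$ by these averages changes $\mathcal A_{\ell_2}\psi_n$ by at most $CMr_0/\ell_2\le CM/L^2$. ∎

### B.5 Conclusion

Suppose that $\|\psi_n\|_\infty>M_*$ for all $n\in[m,m+\Delta]$. The functions $\psi_n$ decrease with $n$. So $\|\psi_n\|_\infty$ first decreases and then increases, and the size changes at most $CL$ times.

Some progression with step $n'$ and at least $c\Delta/(n'L)\ge2L/v_0$ steps therefore has constant size $M$. Along it, $\int\psi_n$ decreases by at most $2M$. So one step satisfies the hypotheses of Proposition 12. Propositions 10, 11 and 12 then give $M/4\le CM/L$, a contradiction.

Hence $\|\psi_n\|_\infty\le M_*$ for some $n\in[m,m+\Delta]$. The same holds for some $n\in[m-\Delta,m]$. By monotonicity,
$$\|\psi_m\|_\infty\le M_* .$$
Take $J=\lceil LM_*\rceil$. Part 1 of Theorem 3 follows from (11) and (12). For part 2, (10) and (12) show that the functions $(u_z)_{\le k_m+J}$ are bounded by $2e^{M_*}$. Their matrix of values on the sample is within $m^{-2}$ of the identity in each entry. Inverting this matrix gives the interpolant. ∎

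## C Proofs for the Gaussian kernel

Let $m^{-4}\le\tau\le m$. By (1), the eigenvalues decrease, and for $k\le2m$,
$$\lambda_{k+1}\ge m^{-C}\lambda_k,\qquad\|f-f_{\le k}\|_\infty^2\le\|f\|_K^2\sum_{j>k}W_j\lambda_j\le m^C\lambda_k\|f\|_K^2.\tag{21}$$

Suppose that the two statements of Theorem 3 hold at degrees $k_-\le k_+\le m$, with constant $e^J$. Apply the first to $f_{\le k_-}$. Apply the second together with the minimality of $\hat f_0$. This gives
$$\|f\|_\infty\le m^Ce^J\big(\max_i|f(x_i)|+\lambda_{k_-}^{1/2}\|f\|_K\big),\qquad\|\hat f_0\|_K\le e^J\lambda_{k_+}^{-1/2}\max_i|y_i|.\tag{22}$$
Together with (21), these imply
$$\|\hat f_0\|_\infty\le e^{2J}m^{C(k_+-k_-+1)}\max_i|y_i|.\tag{23}$$

**Proof of Theorem 1.** For $\tau\ge m^{-4}$, combine Theorem 3 with (23). For $\tau<m^{-4}$, separation makes the off-diagonal entries of the kernel matrix at most $e^{-cm^2}$. So $\|\hat f_0\|_\infty\le2m\max_i|y_i|$. The risk bound follows because $\sum_if^*(x_i)^2\le m^3\|f^*\|_2^2$ with probability at least $1-m^{-2}$. ∎

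**Proof of Corollary 2.** By the Borel–Cantelli lemma, Theorems 1 and 3 hold for all large $m$. Let $p\in V_{k_m/2}$ be a best uniform approximation of $f^*$. By Theorem 1, the interpolant of the labels $y_i-p(x_i)$ tends to zero uniformly.

The difference between $p$ and its interpolant vanishes on the sample, and has RKHS norm at most $\lambda_{k_m/2}^{-1/2}\|p\|_2$. By (1), $\lambda_{k_m-J}/\lambda_{k_m/2}\le e^{-k_m}$ for large $m$. So (22) shows that this difference also tends to zero uniformly. ∎

**Proof of Theorem 4.** Constants may now depend on $\tau$. On $2k+1$ points of the circle, the Lagrange polynomials in $V_k$ have modulus
$$\prod_{j\ne i}\frac{|x-x_j|}{|x_i-x_j|}.$$
For fixed $x$, the variables $\log|x-x_j|$ are independent, centered and subexponential. Apply Bernstein's inequality at each $x_i$ and on a grid of $Cm$ points. The grid controls the supremum of any element of $V_m$ up to a factor of two.

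Use the nearest odd sample sizes on either side of $m$. With probability tending to one, the two statements of Theorem 3 then hold with $k_\pm=m/2+O(1)$ and $J=C\sqrt{mL}$. The upper bound follows from (23).

For the lower bound, put $k=k_++C\sqrt{m/L}$ with $C$ large. By (1), $\lambda_{j+1}/\lambda_j\le C/m$ for $j\ge k_+$. So (21) and (22) show that truncating each $v_i$ at degree $k$ changes it by at most $m^{-3}$.

Let $\nu=\mu+m^3\mathcal E\,\delta_{\{x_1,\dots,x_m\}}$. Testing with these truncations gives $B_k^\nu(\{x_i\})\ge1-m^{-2}$ for every $i$. The rest of $B_k^\nu$ has mass at most $N_k-m+1=o(\sqrt m)$. Apply Lemma 5(b) with $M=\log\mathcal E+CL$ to the first coordinate function. It gives
$$\Big|\sum_{i=1}^mx_i^{(1)}\Big|\le C\log\mathcal E+o(\sqrt m).$$
By the central limit theorem, the left side is at least $c'_\epsilon\sqrt m$ with probability at least $1-\epsilon/2$, for large $m$. This proves the lower bound. ∎
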